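\documentclass[twocolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Exponential averaging recovers the free energy from metadynamics\\ with slowly diffusing hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Metadynamics at a constant deposition rate is usually trusted only when all the unbiased (hidden) coordinates relax quickly. We show that slowly diffusing hidden coordinates need not spoil it, provided that one averages the exponential of the bias. The setting is overdamped Langevin dynamics on a torus, with a smooth potential, constant diagonal mobilities, and Gaussian hills deposited at a rate at most of the order of the mobility of the biased coordinates. In the limit where each hidden mobility is much larger or much smaller than this rate, we determine the law of the bias along a long run. We then prove that the exponential average of the centered and clipped bias gives the free energy to any prescribed accuracy. For a given potential and accuracy, a fixed finite list of rates therefore suffices whatever the hidden mobilities are. Finally, we construct two-dimensional potentials with a high hidden barrier $\kappa$ and a mobility ratio of at least $\kappa^{12}$ for which the estimator succeeds in a bounded number of hidden diffusion times. An equilibrium run with any static bias needs exponentially many in $\kappa$ to cross the barrier.
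\end{abstract}

\maketitle

A free energy is an equilibrium quantity, but it need not be measured at equilibrium. Jarzynski's equality \cite{jarz} expresses it as an exponential average of the work at any driving speed. For slow driving it reduces to thermodynamic integration, and for sudden driving to Zwanzig's perturbation formula \cite{zwan}. It requires, however, a protocol that is fixed in advance.

Metadynamics \cite{lp} drives the system by feedback, adding a repulsive hill wherever a few collective variables (CVs) have been. Bussi, Laio and Parrinello \cite{blp} analyzed the adiabatic case, in which the CVs obey a closed Langevin equation. They found a stationary state where the bias is minus the free energy plus an explicit Gaussian field. The same law occurs for self-repelling diffusions \cite{ttv,bcg}. Convergence to it has been proved for hills with finitely many Fourier modes \cite{bg,jlz,lorler}. For periodic Gaussian hills, convergence of the bias is known in the deterministic limit of instantaneous equilibration \cite{br}. Other analyses let the hill height decay, so that the bias eventually becomes slower than every coordinate \cite{wt,dpv,fjls}.

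In practice the CVs often miss some slow coordinate. The bias then keeps changing shape, and this hysteresis is taken as a sign that the calculation has failed \cite{review}. Jourdain, Leli\`evre and Zitt \cite{jlz} gave theoretical and numerical evidence that the time average of the bias is indeed wrong outside the adiabatic case. This leaves the question of what such a run samples, and of whether the free energy can still be extracted from it.

In this Letter we answer both questions for overdamped dynamics on a torus, when each hidden mobility is well separated from the deposition rate, \emph{on either side}. The slow coordinates do not reach their Boltzmann distribution. They equilibrate in the potential averaged uniformly over the CVs, while the bias follows their motion (Theorem 1). These two effects cancel in the time average of the exponential of the bias, which therefore gives the free energy (Theorem 2). In a family of examples this non-equilibrium regime is exponentially faster than equilibrium sampling with any static bias (Theorem 3). Exponentials of the bias have been used before to process metadynamics data \cite{tp}, and Ref.~\cite{ss} centers the bias as we do. To our knowledge it was not known that such an average remains valid with slow hidden variables.

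We measure energies in units of the temperature and put $\T=\mathbb{R}/\mathbb{Z}$. A configuration $q=(s,x)$ consists of CVs $s\in\T^d$ and hidden coordinates $x\in\T^n$. The potential $U(q)$ is any smooth function, and the free energy is $F(s)=-\ln\int e^{-U(s,x)}dx$. Starting from an arbitrary point, the system evolves according to
\begin{subequations}\label{model}
\begin{align}
dq_i&=-D_i\,\partial_i(U+V_t)\,dt+\sqrt{2D_i}\,dW_i~,\\
V_t(s)&=\omega\int_0^t g(s-s_{t'})\,dt'~.
\end{align}
\end{subequations}
All the CVs have mobility $D$, the hidden coordinates have mobilities $D_1,\dots,D_n$, and $\omega$ is the deposition rate. The hill $g$ is a periodized Gaussian of fixed height and width. We subtract its mean, which does not affect the forces, so that
\begin{equation}
g(s-s')=\sum_{k\ge1}g_k\,a_k(s)a_k(s')~,\qquad g_k>0~.
\end{equation}
Here the $a_k$ are the normalized non-constant sines and cosines, with $-\Delta a_k=\lambda_ka_k$ and $\lambda_1\le\lambda_2\le\cdots$. We write $G=g(0)=\sum_kg_k$ and
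\begin{align*}
D_-&=\min(\omega,D_1,\dots,D_n)~,\\
D_+&=\max(2\omega,D,D_1,\dots,D_n)~.
\end{align*}

We first keep $U$ and $g$ fixed and consider a sequence of runs, of length $T$, along which
\begin{equation}\label{regime}
\begin{gathered}
\omega/D\to\alpha\in[0,\infty)~,\qquad D_j/\omega\to0\ \text{or}\ \infty~,\\
D_-T\to\infty~,\qquad \omega T/\ln^{d+1}(D_+/\omega)\to\infty~.
\end{gathered}
\end{equation}
We denote by $y$ the slow hidden coordinates, for which $D_j/\omega\to0$, and by $z$ the fast ones. Either set may be empty, and there is no upper bound on $T$. Let
\begin{equation}
\Phi(s,y)=-\ln\!\int\! e^{-U}dz~,\quad \bar\Phi(y)=\!\int\!\Phi(s,y)\,ds~,
\end{equation}
and let $\pi(z|s,y)=e^{\Phi-U}$ be the conditional equilibrium of $z$.

We define a law $\nu$ for the pair $(q,V)$ as follows. Draw $y$ with density $e^{-\bar\Phi}/Z$, then $s$ uniformly, then $z$ from $\pi$, and set
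\begin{equation}\label{limit}
V=-\Phi(\cdot,y)+\bar\Phi(y)+\sum_k\sqrt{\alpha g_k/\lambda_k}\;\gamma_k\,a_k~,
\end{equation}
where the $\gamma_k$ are standard Gaussians, independent of each other and of $q$. The last term is the error field of Ref.~\cite{blp}. The terms before it describe the hysteresis. Two profiles will be compared in measure and up to a constant, through
\begin{equation}\label{dist}
\mathrm{dist}(V,V')=\inf_c\int\min(1,|V-V'-c|)\,ds~.
\end{equation}

\emph{Theorem 1. Assume Eq.~\ref{regime}. Let $O(q,V)$ be bounded and continuous, with the distance of Eq.~\ref{dist} on $V$. For every $\eta>0$ there is $c>0$ such that, far enough along the sequence,}
\begin{equation}\label{ld}
P\bigg(\bigg|\frac1T\int_0^TO(q_t,V_t)\,dt-\nu(O)\bigg|>\eta\bigg)\le e^{-cD_-T}.
\end{equation}

The difficulty is that the bias has infinitely many undamped modes, and we have no bound on it that is uniform in $T$. The proof avoids such a bound. It controls entropy production, in the spirit of Ref.~\cite{gpv}, and uses the analyticity of the hills. We choose the time unit so that $\omega=1$, and we pass to subsequences freely.

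Suppose that Eq.~\ref{ld} fails. Then one of the two one-sided deviations has probability $e^{-o(D_-T)}$, and we condition on it. By F\"ollmer's theorem \cite{follmer}, conditioning a Wiener process on an event of probability $p$ gives it an adapted drift $b$ with $\E\int_0^T|b|^2dt=2\ln(1/p)$. Until the end of the proof, $\E$ is the conditioned expectation, and $\langle\cdot\rangle$ also averages over a uniform time in $[0,T]$. Thus $\langle|b|^2\rangle=o(D_-)$. We shall reach a contradiction by proving that $\langle O\rangle\to\nu(O)$.

For a test function $\psi(q,V)$, let $\dot\psi$ be its derivative with respect to $V$ in the direction $g(\cdot-s)$. It\^o's formula gives
\begin{multline}\label{ito}
\Big\langle\dot\psi+\sum_iD_i\big[\partial_i^2\psi-\partial_i(U+V)\,\partial_i\psi\big]\Big\rangle\\
+\sum_i\sqrt{2D_i}\,\langle b_i\partial_i\psi\rangle=\frac{\E[\psi_T-\psi_0]}{T}~.
\end{multline}
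Write $V=\sum_kv_ka_k$, so that $\dot v_k=g_ka_k(s)$. The quadratic form of Ref.~\cite{blp},
\begin{equation}\label{H}
H(V)=\frac12\sum_k\frac{\lambda_kv_k^2}{g_k}~,
\end{equation}
satisfies $\dot H=-\Delta V(s)$. Moreover $\|V\|_\infty\le C\sqrt{H}$ by the Cauchy--Schwarz inequality. Setting $h=\E H(V_T)/T\ge0$, we have
\begin{equation}\label{h}
\langle\Delta V(s)\rangle=-h~,\qquad \E\|V_T\|_\infty\le C\sqrt{hT}~.
\end{equation}

\emph{Step 1: the dissipation is bounded.} To obtain a density we truncate and blur the state. Let $\rho=(TD_+)^{-3}$. Since $|v_k|\le\sqrt2g_kT$, there is $N=O(\ln^d(TD_+))$ such that the modes $k>N$ contribute less than $\rho$ to $\|V\|_{C^2}$. Take standard Gaussian vectors $\zeta,\zeta'$, constant in time and independent of everything else, and put
\begin{equation*}
\tilde q=q+\rho^2\zeta',\quad \tilde v_k=v_k+\rho\zeta_k,\quad \tilde V=\sum_{k\le N}\tilde v_ka_k~.
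\end{equation*}
In root mean square, $\|\tilde V-V\|_{C^2}=O((TD_+)^{-2})$. Since $\|V\|_{C^3}=O(T)$, the same bound holds for the change in $U$, $\Phi$, $V$ and their first two derivatives when $(q,V)$ is replaced by $(\tilde q,\tilde V)$. We make this replacement without further comment.

The density $p_t$ of $(\tilde q,\tilde v)$ is smooth and positive, with Gaussian tails. Define
\begin{align*}
\mathcal F(t)&=\int p_t\,(\ln p_t+U+\tilde V)~,\\
\xi_i&=\partial_i(\ln p_t+U+\tilde V)~,\qquad A=\sum_iD_i\langle\xi_i^2\rangle~,
\end{align*}
where $\xi$ is evaluated at $(\tilde q,\tilde v)$. The blurring makes $A$ finite. The drift of $\tilde q_i$ is $-D_i\partial_i(U+\tilde V)(\tilde q)+\sqrt{D_i}\beta_i$, with $\langle|\beta|^2\rangle\to0$. The forward equation for $p_t$ and an integration by parts give
\begin{multline}\label{balance}
\frac{d\mathcal F}{dt}=-\sum_iD_i\,\E\xi_i^2+\sum_i\sqrt{D_i}\,\E[\beta_i\xi_i]\\
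+\sum_{k\le N}g_k\,\E\big[a_k(s)\big(\partial_{v_k}\ln p_t+a_k(\tilde s)\big)\big]~.
\end{multline}
As $\E(\partial_{v_k}\ln p_t)^2\le\rho^{-2}$, replacing $a_k(s)$ by $a_k(\tilde s)$ changes the last sum by $O(\rho)$. After this replacement the terms with $\partial_{v_k}$ integrate to zero, and the others add up to at most $G$.

The integral $\int p_t\ln p_t$ is at most $\ln\sup p_t\le CN\ln(1/\rho)$. It is at least $-CN\ln T$, because each $\tilde v_k$ has variance $O(T^2)$. Both bounds are $o(T)$ by Eq.~\ref{regime}. Averaging Eq.~\ref{balance} in time and using Eq.~\ref{h}, we obtain
\begin{equation}\label{A}
A\le G+o(1)\big(1+\sqrt A+\sqrt h\big)~.
\end{equation}

Let $Y=(\tilde y,\tilde v)$. Under $\langle\cdot\rangle$, let $f$ be the density of $\tilde s$ given $Y$, and $\tilde\pi$ the density of $\tilde z$ given $(\tilde s,Y)$. We introduce the tracking error $\epsilon=V+\Phi(\cdot,y)$ and its blurred version $\tilde\epsilon=\tilde V+\Phi(\cdot,\tilde y)$, which is a function of $Y$. Put
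\begin{equation*}
I_Y=\int\frac{|\nabla f|^2}{f}\,ds~,\qquad K_Y=\int|\nabla\tilde\epsilon|^2f\,ds~,
\end{equation*}
and $I=\langle I_Y\rangle$, $K=\langle K_Y\rangle$.

The conditional mean of $\xi$ given $(\tilde q,\tilde v)$ is $\nabla_q(\ln\bar p+U+\tilde V)$, where $\bar p$ is the time average of $p_t$. Its $z$ component is $\nabla_z\ln(\tilde\pi/\pi)$. The measures $\pi(\cdot|s,y)$ satisfy a Poincar\'e inequality with a uniform constant. Applying it to $\sqrt{\tilde\pi/\pi}$, and recalling that the fast mobilities diverge, we get
\begin{equation}\label{fast}
\langle\|\tilde\pi-\pi\|_1^2\rangle\le C\langle|\xi_z|^2\rangle=o(1)A~.
\end{equation}
As in Ref.~\cite{lrs}, we now use $\nabla_s\Phi=\int\nabla_sU\,\pi\,dz$. It shows that the mean of $\xi_s$ given $(\tilde s,Y)$ is $\nabla\ln f+\nabla\tilde\epsilon+O(\|\tilde\pi-\pi\|_1)$. Hence
\begin{equation}\label{J}
J:=\langle|\nabla\ln f+\nabla\tilde\epsilon|^2\rangle\le(\alpha+o(1))A~.
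\end{equation}
Expanding the square, integrating the cross term by parts and using Eq.~\ref{h}, we find
\begin{equation}\label{master}
I+K+2h=J+2\langle\Delta_s\Phi\rangle+o(1)~.
\end{equation}
In particular $h\le C(1+A)$, and Eq.~\ref{A} yields $A\le G+o(1)$. Therefore $J\le\alpha G+o(1)$, and $I$, $K$ and $h$ are bounded.

\emph{Step 2: the histogram is flat at fixed $y$.} We prove that, for every $k$ and every smooth $\phi$,
\begin{equation}\label{flat}
\langle a_k(s)\phi(y)\rangle\to0~.
\end{equation}
Fix $\theta>0$. With probability at least $1-\theta$ we have $I_Y+K_Y\le C/\theta$. In that case the set where $|\nabla\tilde\epsilon|^2\le2C/\theta$ carries at least half of the mass of $f$. By the Sobolev inequality for $\sqrt f$, the density $f$ is also bounded in some $L^p$ with $p>1$, so the volume of this set is bounded below. There are thus $\Lambda_0$ and $c_0>0$, depending on $\theta$, with the following property. Call a time $t$ good if $|\nabla V_t|\le\Lambda_0$ on a set of volume at least $c_0$. Then the expected fraction of bad times is at most $\theta+o(1)$.

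Fix an integer $m\ge2/c_0$. By inclusion--exclusion, among any $m$ subsets of $\T^d$ of volume at least $c_0$, two overlap in a volume of at least $m^{-2}$.

Let $\mathcal K$ be the set of convolutions $g*\mu$, where $\mu$ is a signed measure of total variation at most one. It is compact in $C^1$, and its elements are real analytic with zero mean. We claim that for some $\sigma>0$, every $w\in\mathcal K$ with $|\nabla w|\le\sigma$ on a set of volume $m^{-2}$ has $|\int wa_k|<\theta/m$. Otherwise, letting $\sigma\to0$, we would find a nonzero $w\in\mathcal K$ whose gradient vanishes on a set of positive volume. Analyticity forbids this.

Consider a time window of length $L=2\Lambda_0/\sigma$. Within it, $(V_t-V_{t'})/L$ belongs to $\mathcal K$. By the last two paragraphs, any $m$ good times in the window include two for which $|v_k(t)-v_k(t')|<\theta L/m$. The values of $v_k$ at good times are therefore covered by $m$ intervals of total length $2\theta L$. Since $v_k$ is Lipschitz in time, its values at bad times have measure at most $\sqrt2g_kL_{\rm bad}$, where $L_{\rm bad}$ is the bad time in the window. By continuity $v_k$ takes every value between its initial and final ones, so
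\begin{equation}
g_k\bigg|\int_{\rm window}a_k(s_t)\,dt\bigg|\le2\theta L+\sqrt2g_kL_{\rm bad}~.
\end{equation}
Now cut $[0,T]$ into such windows and a negligible remainder. The length $L$ is fixed and the slow mobilities vanish, so the mean oscillation of $\phi(y)$ over a window tends to zero. Thus $|\langle a_k(s)\phi(y)\rangle|\le C\theta+o(1)$, with $C$ depending only on $k$ and $\phi$. This proves Eq.~\ref{flat}.

Expanding $\Delta_s\Phi$ in the $a_k$, we deduce that $\langle\Delta_s\Phi\rangle\to0$. Equation~\ref{master} becomes $I+K+2h\le\alpha G+o(1)$. If $\alpha>0$ we also apply Eq.~\ref{ito} to $\psi=\epsilon(s)$, for which $\dot\psi=G$. The $y$ terms, the $b$ terms and the right-hand side tend to zero. By Eq.~\ref{fast}, $\langle\nabla_s(U+V)\cdot\nabla\epsilon\rangle=K+o(1)$. We are left with $K=\alpha G-h+o(1)$, and hence $I+h\to0$. For every $\alpha\ge0$ we have therefore shown that
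\begin{equation}\label{IK}
I\to0~,\qquad K\le\alpha G+o(1)~.
\end{equation}

\emph{Step 3: the tracking error is Gaussian.} The Poincar\'e inequality gives $\|\sqrt f-1\|_2^2\le CI_Y$. Together with Eq.~\ref{fast}, this shows that the law of $(\tilde s,\tilde z)$ given $Y$ approaches $\pi\,dz\,ds$ in mean total variation.

The error could still be large where $f$ is small, so we remove that region. Choose now $\theta\to0$ with $I/\theta^4\to0$. Let $\chi$ equal $0$ where $\sqrt f\le1-2\theta$, equal $1$ where $\sqrt f\ge1-\theta$, and be linear in $\sqrt f$ in between. Write $[u]_M=\max(-M,\min(u,M))$. With $c$ a median of $\tilde\epsilon$ on $\T^d$, put $w=\chi\,[\tilde\epsilon-c]_{1/\theta}$. Then
\begin{equation}\label{w}
\|\nabla w\|_2\le\frac{\sqrt{K_Y}}{1-2\theta}+\frac{\sqrt{I_Y}}{\theta^2}~.
\end{equation}
Zero is a median of $w$, so $\|w\|_2\le C\|\nabla w\|_2$. We have $w=\tilde\epsilon-c$ outside the set
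\begin{equation*}
B=\{\sqrt f\le1-\theta\}\cup\{|\tilde\epsilon-c|\ge1/\theta\}~.
\end{equation*}
Its volume satisfies $|B|\le CI_Y/\theta^2+\theta^2\|w\|_2^2$, and so $\langle|B|\rangle\to0$.

Consequently $\epsilon^\circ=w-\int w$ satisfies $\mathrm{dist}(\epsilon,\epsilon^\circ)\to0$ in probability. By Eqs.~\ref{IK} and \ref{w}, $\langle\|\nabla\epsilon^\circ\|_2^2\rangle\le\alpha G+o(1)$. Since $H^1$ embeds compactly in $L^2$, we may assume that $(\tilde y,\epsilon^\circ)$ converges in law, in the $L^2$ topology, to a pair $(y,\epsilon^\infty)$. If $\alpha=0$, then $\epsilon^\infty=0$.

For $\alpha>0$ we need test functions that are insensitive to $B$. Let $\vartheta:\mathbb R^d\to\mathbb R^d$ be smooth, compactly supported, and equal to the identity on the unit ball. Choose $\Lambda\to\infty$ with $\Lambda\langle|B|\rangle\to0$, and set
\begin{equation}
\hat\epsilon_k=\frac1{\lambda_k}\int\Lambda\,\vartheta(\nabla\epsilon/\Lambda)\cdot\nabla a_k\,ds~.
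\end{equation}
Up to the blurring error, $\hat\epsilon_k$ differs from the Fourier coefficient $\epsilon_k^\circ$ by at most
\begin{equation*}
C\big(\Lambda|B|+|B|^{1/2}\|\nabla\epsilon^\circ\|_2+\|\nabla\epsilon^\circ\|_2^2/\Lambda\big)~,
\end{equation*}
which tends to zero in mean. The derivative of $\hat\epsilon_k$ in the direction $g(\cdot-s)$ differs from $g_ka_k(s)$ by at most $C$ times the volume of $\{|\nabla\epsilon|>\Lambda\}$. This also tends to zero in mean. The first two $y$ derivatives of $\hat\epsilon_k$ are uniformly bounded.

We apply Eq.~\ref{ito} to $\psi=a_k(s)\,\phi(y,\hat\epsilon_1,\dots,\hat\epsilon_m)$, where $m\ge k$ is now arbitrary and $\phi$ is smooth and bounded, with bounded derivatives. This gives
\begin{multline}\label{prestein}
D\big\langle\phi\,[\lambda_ka_k(s)+\nabla a_k\cdot\nabla_s(U+V)]\big\rangle\\
=\sum_{l\le m}g_l\langle a_k(s)a_l(s)\,\partial_l\phi\rangle+o(1)~,
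\end{multline}
where $\partial_l$ acts on $\hat\epsilon_l$. The bracket on the left is bounded in mean square. We may thus evaluate $\phi$ and $\partial_l\phi$ at $(\tilde y,\epsilon_1^\circ,\dots,\epsilon_m^\circ)$, which depends only on $Y$.

Given $Y$, the means of $a_k$ and $a_ka_l$ tend to $0$ and $\delta_{kl}$. By Eq.~\ref{fast}, the mean of $\nabla a_k\cdot\nabla_s(U+V)$ may be replaced by $\int f\,\nabla a_k\cdot\nabla\tilde\epsilon$. It may then be replaced by $\lambda_k\epsilon_k^\circ$. Indeed, treating $B$ and its complement separately,
\begin{multline*}
\int|f\nabla\tilde\epsilon-\nabla\epsilon^\circ|\le\Big(K_Y\!\int_Bf\Big)^{1/2}+|B|^{1/2}\|\nabla\epsilon^\circ\|_2\\
+\|\sqrt f-1\|_2\big(\sqrt{K_Y}+\|\nabla\epsilon^\circ\|_2\big)~,
\end{multline*}
and each term tends to zero in mean. As $\epsilon_k^\circ$ is bounded in mean square, Eq.~\ref{prestein} passes to the limit:
\begin{equation}
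\E[\epsilon_k^\infty\phi]=\frac{\alpha g_k}{\lambda_k}\,\E[\partial_k\phi]~.
\end{equation}
This is Gaussian integration by parts. Taking for $\phi$ a function of $y$ times a plane wave turns it into a differential equation for the characteristic function. Its solution shows that the $\epsilon_k^\infty$ are independent centered Gaussians of variance $\alpha g_k/\lambda_k$, and that they are independent of $y$.

\emph{Step 4: the law of $y$.} Order the slow coordinates in groups, from the most to the least mobile. We do this so that mobility ratios have finite positive limits within a group and diverge between groups. Let $\psi(y)$ depend only on group $\ell$ and the later groups, and divide Eq.~\ref{ito} by one of the mobilities of group $\ell$. The $b$ terms and the right-hand side vanish in the limit, because $\langle|b|^2\rangle=o(D_-)$ and $D_-T\to\infty$. By Step 3, $\partial_jU$ averages to $\partial_j\bar\Phi$. The limit law therefore satisfies
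\begin{equation}\label{slow}
\E\sum_{j\in\text{group }\ell}c_j\big(\partial_j^2\psi-\partial_j\bar\Phi\,\partial_j\psi\big)=0~,\qquad c_j>0~.
\end{equation}

Assume by induction that the earlier groups, given the others, have the conditional law derived from $e^{-\bar\Phi}$. Then $\bar\Phi$ can be replaced in Eq.~\ref{slow} by $\Phi_\ell=-\ln\int e^{-\bar\Phi}$, the integral being over the earlier groups. The resulting operator is elliptic in the variables of group $\ell$ and symmetric for the weight $e^{-\Phi_\ell}$. Its range thus contains every smooth function whose weighted mean over these variables vanishes. Hence group $\ell$, given the later groups, has density proportional to $e^{-\Phi_\ell}$. This completes the induction, and $y$ has density $e^{-\bar\Phi}/Z$.

We have identified the limit law of $(q,V)$ under $\langle\cdot\rangle$ as $\nu$. Thus $\langle O\rangle\to\nu(O)$, and Theorem 1 is proved. $\square$

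We now turn to the estimation of $F$. By Eq.~\ref{limit}, the mean of $-V$ is $\int\Phi(\cdot,y)e^{-\bar\Phi}dy/Z$ up to a constant. This is $F$ when there are no slow coordinates, but in general it is not. For instance, let $U=\kappa\cos(2\pi s)\cos(2\pi y)$ with $y$ slow. The mean bias is then flat. The free energy is $-\ln I_0(\kappa\cos2\pi s)$, where $I_0$ is the Bessel function, and has a barrier of order $\kappa$.

The exponential average behaves differently. The variance $\Sigma^2=\alpha\sum_kg_ka_k(s)^2/\lambda_k$ of the Gaussian field does not depend on $s$, and so
\begin{align}
\nu\big(e^{V(s)}\big)&=\frac{e^{\Sigma^2/2}}{Z}\int e^{-\Phi(s,y)+\bar\Phi(y)}\,e^{-\bar\Phi(y)}\,dy\nonumber\\
&=\frac{e^{\Sigma^2/2}}{Z}\,e^{-F(s)}~.\label{identity}
\end{align}
This is Zwanzig's formula \cite{zwan}, with a reference potential $\bar\Phi$ that metadynamics produces by itself. The bias records the required energy differences, so there is no need to identify the slow coordinates. The prefactor only shifts $F$ by a constant.

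To use Eq.~\ref{identity} on a trajectory we clip the bias. Let $V^M=[V-c]_M$, with $c$ chosen so that $\int V^Mds=0$. Since $[V-c]_M$ is continuous and monotone in $c$, this defines $V^M$ uniquely. Monotonicity also gives, for every constant $c$,
\begin{equation*}
\|V^M-V'^M\|_1\le2\int\min(2M,|V-V'-c|)\,ds~,
\end{equation*}
so clipping is continuous for the distance of Eq.~\ref{dist}. Our estimator is
\begin{equation}\label{estimator}
\hat F_T(s)=-\ln\frac1T\int_0^Te^{V_t^M(s)}\,dt~.
\end{equation}
We measure its error by $\|u\|=\min_c\|u-c\|_2$.

\emph{Theorem 2. For every $U$, $g$ and $\eta>0$ there are $M$ and $R>1$ with the following property. Suppose that $\omega\le D$ and that no hidden mobility lies in $[\omega/R,\omega R]$. Then, for every starting point and every $T\ge R\,[D_-^{-1}+\omega^{-1}\ln^{d+1}(D_+/\omega)]$,}
\begin{equation}\label{error}
P\big(\|\hat F_T-F\|>\eta\big)\le e^{-D_-T/R}~.
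\end{equation}
\emph{Moreover $\limsup_{T\to\infty}\|\hat F_T-F\|\le\eta$ almost surely.}

To prove this, observe that under $\nu$ the bias has zero mean. Hence $V^M=V$ when $\|V\|_\infty\le M$, and $|V^M|\le2\|V\|_\infty$ always. The norm $\|V\|_\infty$ has all exponential moments, uniformly in $\alpha\le1$. By Eq.~\ref{identity} we can therefore choose $M$ such that $\|\ln\nu(e^{V^M})+F\|\le\eta/2$ for all $\alpha\le1$ and all $2^n$ divisions of $x$ into $y$ and $z$.

If Eq.~\ref{error} failed for every $R$, a sequence of counterexamples with $R\to\infty$ would have a subsequence satisfying Eq.~\ref{regime}. Apply Theorem 1 to the first $m$ Fourier coefficients of $e^{V^M}$ and to the $L^2$ norm of the remainder. The $\nu$-mean of this norm is small for large $m$. It follows that $e^{-\hat F_T}$ is within $e^{-M}\eta/2$ of $\nu(e^{V^M})$ in $L^2$, except with probability $e^{-cD_-T}$ for some $c>0$. Both functions are at least $e^{-M}$, so their logarithms are within $\eta/2$. This contradicts $R\to\infty$.

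The last assertion follows from the Borel--Cantelli lemma at integer times, between which $\hat F_T$ changes by $O(1/T)$. $\square$

The width of the excluded window does not depend on the mobilities. This allows us to drop the separation of time scales as an assumption on the system. Perform $2n+1$ runs with rates $\omega_l=DR^{-3l}$, for $l=0,\dots,2n$, each as long as Theorem 2 requires. Their windows are disjoint, so Theorem 2 applies to at least $n+1$ of them. When these are all accurate, some estimate lies within $2\eta$ of $n$ others. Any estimate with this property is within $2\eta$ of an accurate one, and so within $3\eta$ of $F$. Thus \emph{for a given potential and accuracy, one finite list of constant rates works for all values of the hidden mobilities}.

It remains to ask whether anything is gained by leaving the adiabatic regime. The slow coordinates feel $\bar\Phi$, and averaging over $s$ can remove a barrier that is present at every value of $s$. We make this quantitative for $d=n=1$ and
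\begin{equation}\label{example}
\begin{gathered}
U(s,y)=U_0(y)+u(s,y)~,\\
u(s,y)=-\kappa\,r(y)\cos2\pi(s-3y)~,\qquad\kappa\ge1~.
\end{gathered}
\end{equation}
Here $U_0$ is any fixed smooth function. The fixed smooth function $r$ takes values in $[0,1]$, vanishes near $y=0$ and $y=1/2$, and equals one exactly on $[\frac18,\frac38]\cup[\frac58,\frac78]$. The lines $y=0$ and $y=1/2$ separate two basins. Both matter for the free energy, since $F(\frac34)-F(\frac14)\to U_0(\frac14)-U_0(\frac34)$ as $\kappa\to\infty$.

\emph{Theorem 3. (a) Replace $V_t$ by any smooth static bias $V(s)$, and start from the equilibrium of $U+V$. The probability that $y$ leaves its basin before time $T$ is at most $C(1+D_1T)\sqrt\kappa\,e^{-\kappa}$, where $C$ depends only on $U_0$ and $r$.}

\emph{(b) Fix a starting point and $\eta>0$. There are $\tau$ and $\kappa_0$ such that the following holds whenever $\kappa\ge\kappa_0$ and $D\ge\kappa^{12}D_1$. Run metadynamics with $\omega=\sqrt{DD_1}$ for a time $T=\tau/D_1$, and take $M=\kappa+1$. Then, with probability at least $1-\eta$, the function $\hat F_T-F$ is uniformly within $\eta$ of a constant.}

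For $D=\kappa^{12}D_1$ the run in (b) lasts $\tau\kappa^{12}/D$, which is polynomial in the barrier height. The bound in (a) includes the ideal bias $V=-F$, and the limiting dynamics of any scheme whose bias converges to a smooth function of $s$.

For every $s$ there is a point $y$ with $r(y)=1$ and $3y=s$ modulo one. Integrating over an interval of length of order $\kappa^{-1/2}$ next to it, on which $r=1$, we find
\begin{equation}\label{depth}
e^{-F(s)}\ge c\,e^\kappa/\sqrt\kappa~.
\end{equation}
A static bias does not change the law of $y$ given $s$. The set $\{r=0\}$ thus has equilibrium probability at most $C\sqrt\kappa e^{-\kappa}$. Take a smooth $\phi(y)\ge0$, supported in the interior of this set, with $\phi(0)=\phi(\frac12)=1$. The drift of $\phi(y_t)$ vanishes outside the set and is $O(D_1)$ on it. Stopping at the exit from the basin proves (a).

For (b) we again set $\omega=1$, so that $D_1=\delta\le\kappa^{-6}$, $D=1/\delta$ and $T=\tau/\delta$. Expectations are now unconditioned, and constants may depend on $\tau$ but not on $\kappa$ or $\delta$. We have $u=u_1(y)a_1+u_2(y)a_2$, where $u_1$, $u_2$ and their derivatives are $O(\kappa)$. Along the run, $u_k(y_t)$ and $u_k'(y_t)$ therefore have drift and quadratic variation rate $O(\delta\kappa^2)$.

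Let $\epsilon=V+u(\cdot,y)$, which has zero mean, and let $\Psi=H(\epsilon)+\delta\,\epsilon(s)$, with $H$ as in Eq.~\ref{H}. In It\^o's formula for $\Psi$ the two terms in $\epsilon''(s)$ cancel. The remaining drift is at most
\begin{equation*}
-\epsilon'(s)^2+C\delta\kappa^2(1+\sqrt H)\le-\epsilon'(s)^2+C\delta(\kappa^4+H)~.
\end{equation*}
Since $\Psi\ge H/2-C$ and $\Psi_0\le C\kappa^2$, Gronwall's lemma gives
\begin{equation}\label{energy}
\sup_{t\le T+1}\E H(\epsilon_t)+\E\int_0^{T+1}\epsilon_t'(s_t)^2dt\le C\kappa^4~.
\end{equation}

We next pass from the force on the walker to the whole profile. Let $e_t$ be the expectation of $\delta^{-1}\int_t^{t+\delta}\epsilon_{t'}'(s_{t'})^2dt'$ given the past at time $t$. By Eq.~\ref{energy}, $\langle e_t\rangle\le C\delta\kappa^4\le C\kappa^{-2}$. Given the past, the path $\theta\mapsto s_{t+\delta\theta}$, $0\le\theta\le1$, has relative entropy at most $e_t/4$ with respect to free diffusion of unit mobility, by Girsanov's theorem.

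Brownian local time is continuous, and it is positive inside the range of the path \cite{ry}. So for some $c>0$ the occupation measure of the free path dominates $c\,ds$ on $\T$ with probability at least $2c$. If $e_t$ is below a fixed threshold, Pinsker's inequality gives this event probability at least $c$ for the true path. During the time $\delta$, the change of $\epsilon'$ in the supremum norm has conditional mean square $O(\delta^2\kappa^2)$. Below the threshold we thus have $c^2\|\epsilon_t'\|_2^2\le2e_t+C\delta^2\kappa^2$. As $\|\epsilon\|_\infty\le\|\epsilon'\|_2$, it follows that
\begin{equation}\label{track}
\langle\min(1,\|\epsilon\|_\infty)\rangle\le C/\kappa~.
\end{equation}
When $\|\epsilon\|_\infty\le1$ no clipping occurs, and $V^M\le\kappa+1$ always. Therefore
\begin{equation}\label{weights}
\|e^{V^M}-e^{-u(\cdot,y)}\|_\infty\le Ce^\kappa\min(1,\|\epsilon\|_\infty)~.
\end{equation}

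We now show that $y$ hardly feels the barrier. The displacement caused by $u$ up to a time $t\le T$ is
\begin{equation*}
-\delta\int_0^t\partial_yu\,dt'=-\sum_{k=1}^2\frac{\delta}{g_k}\int_0^tu_k'(y)\,dv_k~.
\end{equation*}
By Eq.~\ref{energy}, $\E v_k^2\le C\kappa^4$. After an integration by parts, the mean absolute value of the displacement is thus at most
\begin{equation*}
C\delta\big(\kappa^3+\delta T\kappa^4+\sqrt{\delta T}\kappa^3\big)\le C\kappa^{-2}~.
\end{equation*}
Let $\hat y$ diffuse in the potential $U_0$ alone, with the same mobility, noise and starting point as $y$. Gronwall's lemma gives $\E|y_t-\hat y_t|\le C\kappa^{-2}$ for $t\le T$. The Lipschitz constant of $e^{-u}$ is $O(\kappa e^\kappa)$, so Eqs.~\ref{track} and \ref{weights} imply
\begin{equation}\label{compare}
\E\Big\|e^{-\hat F_T}-\int e^{-u(\cdot,y)}\ell_\tau(y)\,dy\Big\|_\infty\le\frac{Ce^\kappa}{\kappa}~,
\end{equation}
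where $\ell_\tau$ is the normalized occupation density of $\hat y$ on $[0,T]$.

The law of $\ell_\tau$ depends on neither $\kappa$ nor $\delta$. As $\tau\to\infty$, the normalized local time of a diffusion on the circle with smooth drift converges uniformly to its invariant density, almost surely \cite{psz}. Here that density is $e^{-U_0}/Z_0$. For large $\tau$ the integral in Eq.~\ref{compare} is therefore $e^{-F}/Z_0$ up to a small relative error, with high probability and uniformly in $s$ and $\kappa$. We fix such a $\tau$. By Eq.~\ref{depth}, the right-hand side of Eq.~\ref{compare} adds a mean relative error $O(\kappa^{-1/2})$. Markov's inequality then proves (b). $\square$

We add a remark on the scope of these results. The constant $R$ in Theorem 2 comes from a compactness argument, and it depends on $U$ and on its barriers. Nothing is claimed inside the excluded windows. In particular, we do not expect Eq.~\ref{identity} to hold for a very mobile coordinate whose activated jumps are rare on the deposition time scale. Theorem 3 concerns potentials whose barrier disappears on averaging over $s$, and it does not say that fast deposition always helps. We have not treated inertia, non-periodic CVs, or the estimator without clipping.

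In conclusion, for overdamped dynamics on a torus we have found the law of the metadynamics bias when fast and slowly diffusing hidden coordinates are both present. It consists of the Gaussian error of Ref.~\cite{blp} and a hysteresis term. The hysteresis spoils the usual time average, but it supplies exactly the weights that an exponential average needs. Like Jarzynski's equality, this average is valid both for slow and for fast driving, and we have given examples where the fast regime is exponentially more efficient than equilibrium sampling.

\begin{thebibliography}{99}
\bibitem{jarz} C. Jarzynski, Phys. Rev. Lett. \textbf{78}, 2690 (1997).
\bibitem{zwan} R. W. Zwanzig, J. Chem. Phys. \textbf{22}, 1420 (1954).
\bibitem{lp} A. Laio and M. Parrinello, Proc. Natl. Acad. Sci. USA \textbf{99}, 12562 (2002).
\bibitem{blp} G. Bussi, A. Laio, and M. Parrinello, Phys. Rev. Lett. \textbf{96}, 090601 (2006); arXiv:0804.0175.
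\bibitem{ttv} P. Tarr\`es, B. T\'oth, and B. Valk\'o, Ann. Probab. \textbf{40}, 695 (2012).
\bibitem{bcg} M. Bena\"im, I. Ciotir, and C.-E. Gauthier, arXiv:1408.6397.
\bibitem{bg} M. Bena\"im and C.-E. Gauthier, arXiv:1505.05664.
\bibitem{jlz} B. Jourdain, T. Leli\`evre, and P.-A. Zitt, Ann. Appl. Probab. \textbf{31}, 2441 (2021).
\bibitem{lorler} F. L\"orler, arXiv:2511.23333.
\bibitem{br} A. Badanin and O. Rogacheva, arXiv:2609.01934; arXiv:2611.36619.
\bibitem{wt} A. Barducci, G. Bussi, and M. Parrinello, Phys. Rev. Lett. \textbf{100}, 020603 (2008).
\bibitem{dpv} J. F. Dama, M. Parrinello, and G. A. Voth, Phys. Rev. Lett. \textbf{112}, 240602 (2014).
\bibitem{fjls} G. Fort, B. Jourdain, T. Leli\`evre, and G. Stoltz, arXiv:1610.09194.
\bibitem{review} G. Bussi and A. Laio, Nat. Rev. Phys. \textbf{2}, 200 (2020).
\bibitem{tp} P. Tiwary and M. Parrinello, J. Phys. Chem. B \textbf{119}, 736 (2015).
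\bibitem{ss} T. M. Sch\"afer and G. Settanni, J. Chem. Theory Comput. \textbf{16}, 2042 (2020).
\bibitem{gpv} M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, Commun. Math. Phys. \textbf{118}, 31 (1988).
\bibitem{follmer} H. F\"ollmer, in \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences Vol.~69 (Springer, 1985); C. L\'eonard, in \emph{S\'eminaire de Probabilit\'es XLIV} (Springer, 2012).
\bibitem{lrs} T. Leli\`evre, M. Rousset, and G. Stoltz, Nonlinearity \textbf{21}, 1155 (2008); see also N. Blassel, L. Carillo, A. Coatantiec, J.-B. Himbert, and T. Leli\`evre, arXiv:2612.26619.
\bibitem{ry} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. (Springer, 1999), Chaps.~VI and XI.
\bibitem{psz} Y. Pokern, A. M. Stuart, and J. H. van Zanten, Stochastic Process. Appl. \textbf{123}, 603 (2013).
\end{thebibliography}

\end{document}
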